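# False discovery rate control with a null distribution of unknown shape: log-concavity is enough to mimic the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of empirical null distributions mostly assumes that the null is known up to location and scale. We assume only that more than half of the observations share some log-concave density on $\mathbb R^d$, and we use no reference sample. We build a procedure without tuning parameter that controls the false discovery rate for every sample size $n$ and for arbitrary alternatives. Our main result is that, for every log-concave null, it asymptotically has the power of the Bayes oracle, which knows both the null and the alternatives. This holds whenever the number $k$ of false nulls satisfies $(\log n)^{d+1}\ll k\ll n$ and the alternatives are regular, for instance shifts of the null. For arbitrary alternatives it holds against an oracle with any fixed spatial resolution. The conclusion is false if $k\asymp n$, and it is false for every class of $s$-concave nulls with $s<0$. Finally, in the rare and weak Gaussian model we find the exact region where ignoring the shape of the null prevents all discovery. Its boundary is the line $r=\beta/3$.

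## 1 Introduction

### 1.1 Background

The procedure of Benjamini and Hochberg (1995), BH for short, controls the false discovery rate (FDR) when the null distribution is known. Efron (2004) observed that the theoretical null often fails to describe large data sets, and he proposed to learn the null from the data being tested.

Roquain and Verzelen (2022) asked whether this can be done at no cost. They considered a Gaussian null with unknown mean and variance and $k$ arbitrary alternatives. They showed that the BH procedure which knows the null can be mimicked when $k\ll n/\log n$, and cannot be when $k\gg n/\log n$. They also found boundaries for location families of known shape, and left open the case of a nonparametric class of nulls.

That case matters because the causes of a wrong null, such as hidden factors and preprocessing, need not preserve its shape. It also looks much harder. Rejections are made in the tails, where nulls and alternatives are mixed, and without a parametric model the centre of the sample does not determine the tails.

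### 1.2 Aim

We study the following question.

> *If the shape of the null is unknown and no clean sample is available, can one control the FDR and still find as many signals as an oracle?*

We take the class of all log-concave nulls. It contains the Gaussian, Laplace, logistic and uniform laws, the Subbotin laws with exponent at least one, and many skewed laws. It is closed under convolution and linear maps. Observations may be multivariate.

### 1.3 Contribution

We prove four results.

1. One explicit procedure controls the FDR in finite samples over the whole model, with up to half of the data contaminated. Its false discovery proportion is also below the nominal level with probability at least $1-\alpha/n$ (Theorem 2.2).
2. For every log-concave null and $(\log n)^{d+1}\ll k\ll n$, it finds as many signals as the oracle, up to $o(k)$ (Theorem 2.3). The oracle here knows the alternatives as well as the null, so it is stronger than the oracle BH procedure.
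3. Neither the condition $k\ll n$ nor log-concavity, within the scale of $s$-concave classes, can be relaxed (Theorem 3.1).
4. For weak Gaussian signals, of which even the oracle finds only a vanishing fraction, there is a new sharp phase transition. The same procedure attains it (Theorem 4.1).

The second result is compatible with the $n/\log n$ barrier. Roquain and Verzelen count any shortfall in true discoveries as a failure, whereas we allow a shortfall of $o(k)$. Section 4 studies what can be lost at that finer scale.

### 1.4 Related work

For Gaussian nulls, Carpentier et al. (2021) obtain asymptotic FDR control and oracle power under one-sided contamination. Kotekal and Gao (2024) give optimal rates for estimating the null under shift alternatives. Kim, Kim and Park (2026) fit a Gauss–Hermite expansion under a Gaussian factor model and prove asymptotic guarantees.

The usual ways to avoid a parametric null need other information. Conformal methods use a clean null sample (Bates et al., 2023; Marandon et al., 2024). Sign-based methods use symmetry about a known point and one-sided signals (Barber and Candès, 2015; Arias-Castro and Chen, 2017).

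Arias-Castro and Jiang (2021) estimate the largest log-concave component of a univariate mixture. Their target is that component and its weight, rather than a rejection set with error and power guarantees.

Three of our ingredients have clear precedents.

- Dümbgen, Kolesnyk and Wilke (2017) and Walther et al. (2022) use log-concavity to extend confidence bands into the tails of a clean univariate sample. Formula (2.3) below is a multivariate version of that idea which tolerates contamination.
- Choosing a rejection set from simultaneous bounds on false positives follows Genovese and Wasserman (2004) and Blanchard, Neuvial and Roquain (2020).
- Our lower bounds explain one mixture in two ways, as in Roquain and Verzelen (2022). Luo and Gao (2024) use related constructions for robust confidence intervals.

To our knowledge, the asymptotic exactness of log-concave extrapolation for testing, and the boundary of Section 4, are new.

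### 1.5 Notation and presentation of the paper

For $x\in\mathbb R^d$, $|x|$ is the sup-norm. For $D\subset\mathbb R^d$ and $\rho\ge0$, let $D^\rho=D+[-\rho,\rho]^d$. A *box* is a product of $d$ nonempty intervals $[a,b)\cap\mathbb R$, where infinite endpoints are allowed. We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard Gaussian density, distribution function and tail, and $u_n\ll v_n$ for $u_n=o(v_n)$. The odds $\alpha/(1-\alpha)$ of the levels $\alpha,\alpha',\alpha''$ are denoted by $\kappa,\kappa',\kappa''$.

Section 2 gives the procedure and the main results. Section 3 gives lower bounds, Section 4 treats weak signals, and Section 5 is a discussion. Proofs are in the appendices.

## 2 Setting and presentation of the main results

### 2.1 Framework

We observe independent $Y_1,\dots,Y_n\in\mathbb R^d$ with joint law $P=\otimes_iP_i$, where $n\ge2$. Fix an integer $K<n/2$. The model $\mathcal P_K$ consists of all $P$ such that at least $n-K$ of the $P_i$ equal a common law $G$ with a log-concave density $g$. The default choice $K=\lceil n/2\rceil-1$ says only that the nulls form a majority.

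Let $\mathcal H_0=\{i:P_i=G\}$ and let $\mathcal H_1$ be its complement. Put $n_0=|\mathcal H_0|$ and $k=|\mathcal H_1|$. For a set $B$, let $N(B)$, $N_0(B)$ and $N_1(B)$ count all observations, the nulls and the alternatives in $B$. Their expectations are the measures
$$M=M_0+M_1,\qquad M_0=n_0G,\qquad M_1=\sum_{i\in\mathcal H_1}P_i .$$

We also use the *two-group model*. There each observation is independently null with probability $1-\pi$, and otherwise has density $f_1$. In that model we set $k=n\pi$, and $M_0$, $M_1$ have densities $n(1-\pi)g$ and $n\pi f_1$.

### 2.2 Criteria and oracles

For a rejection set $R=R(Y)\subset\{1,\dots,n\}$, let
$$\mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{TDP}(R)=\frac{|R\cap\mathcal H_1|}{|\mathcal H_1|\vee1},\qquad \mathrm{FDR}(R)=\mathbb E\,\mathrm{FDP}(R).$$
A procedure is *valid* at level $\alpha$ if its FDR is at most $\alpha$ for all $P\in\mathcal P_K$.

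The Bayes oracle knows $M_0$ and $M_1$. It rejects an observation at $y$ with probability $\delta(y)$, chosen to maximize power at marginal FDR level $\alpha$. Its power is
$$\Pi(P,\alpha)=\sup\Big\{\tfrac1k\textstyle\int\delta\,dM_1\ :\ \delta:\mathbb R^d\to[0,1],\ \int\delta\,dM_0\le\kappa\int\delta\,dM_1\Big\}.\tag{2.1}$$
This is the local fdr oracle of Sun and Cai (2007).

When the alternatives are arbitrary, (2.1) can exploit features of vanishing width. For instance it equals one if the alternatives are point masses. We therefore also consider the *oracle with resolution* $\rho$, which is charged for the null mass within distance $\rho$ of its rejection region:
$$\Pi_\rho(P,\alpha)=\sup\big\{M_1(D)/k\ :\ D\text{ Borel},\ M_0(D^\rho)\le\kappa M_1(D)\big\}\le\Pi(P,\alpha).\tag{2.2}$$

The next statement shows that these are the right benchmarks. Its second part is in the spirit of Sun and Cai (2007) and Nie and Wu (2023).

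**Proposition 2.1.** *Let $0<\alpha'<\alpha''<1$, $\varepsilon>0$ and $k\gg\log n$.*

*(i) Let $\rho\ge0$ and let $p:\mathbb R^d\to[0,1]$ satisfy $G(\{p\le t\}^\rho)\le t$ for all $t$. Then BH at level $\alpha'$, applied to the $p(Y_i)$, has $\mathrm{TDP}\le\Pi_\rho(P,\alpha'')+\varepsilon$ with probability tending to one.*

*(ii) In the two-group model, every procedure, even one that knows $(\pi,g,f_1)$, satisfies*
$$\mathbb P\big(\mathrm{FDP}\le\alpha',\ \mathrm{TDP}>\Pi(P,\alpha'')+\varepsilon\big)\to0.$$

Part (i) with $\rho=0$ covers the oracle of Roquain and Verzelen.

### 2.3 The extrapolation procedure

By Prékopa (1971), a measure with a log-concave density satisfies
$$M_0\big((1-u)B+uJ\big)\ge M_0(B)^{1-u}M_0(J)^u$$
for all convex sets $B,J$ and all $u\in(0,1)$. Think of $J$ as the bulk and of $B$ as a region in the tail. The bulk contains at least $N(J)-K$ nulls. The intermediate region $(1-u)B+uJ$ cannot contain more nulls than observations. Together these two facts bound $M_0(B)$ from above.

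To allow for sampling error, set
$$\ell=\sqrt{\log(2n^{2d+1}/\alpha)}+\sqrt{2d},\qquad x^\uparrow=(\sqrt x+\ell)^2,\qquad x^\downarrow=(\sqrt{x_+}-\ell)_+^2 .$$
For a box $B$, define
$$\widehat M(B)=\inf_{J,u}\left[\frac{N\big((1-u)B+uJ\big)^\uparrow}{\big((N(J)-K)^\downarrow\big)^u}\right]^{1/(1-u)},\qquad \widehat V(B)=N(B)\wedge\big\lfloor\widehat M(B)^\uparrow\big\rfloor .\tag{2.3}$$
The infimum runs over $u\in(0,1)$ and over boxes $J$ with $(N(J)-K)^\downarrow>0$, and $\inf\emptyset=\infty$.

For a finite, possibly empty, family $\mathcal F$ of disjoint boxes, write $N(\mathcal F)$ and $\widehat V(\mathcal F)$ for the sums over its members. Call $\mathcal F$ *admissible* if
$$\widehat V(\mathcal F)\le\alpha(1-1/n)\,N(\mathcal F).$$

**Definition.** The procedure $\mathrm{EX}_\alpha$ selects an admissible family that maximizes $N(\mathcal F)-\widehat V(\mathcal F)$, and rejects the observations in its union.

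The objective is an integer between $0$ and $n$, so the maximum is attained. Ties are broken by a fixed order on subsets of $\{1,\dots,n\}$. The events involved are projections of Borel sets, hence universally measurable. The rejection set is unchanged if the data are translated or if the coordinates are multiplied by positive constants.

### 2.4 Main results

**Theorem 2.2.** *For all $n$, $d$, $\alpha\in(0,1)$ and $P\in\mathcal P_K$, with probability at least $1-\alpha/n$ we have $N_0(B)\le\widehat V(B)$ for all boxes $B$. Consequently,*
$$\mathbb P\big(\mathrm{FDP}(\mathrm{EX}_\alpha)>\alpha\big)\le\alpha/n\qquad\text{and}\qquad\mathrm{FDR}(\mathrm{EX}_\alpha)\le\alpha .$$

Let $\omega$ be a nondecreasing function with $\omega(0+)=0$. We call the alternatives *$\omega$-regular* if each $P_i$, $i\in\mathcal H_1$, has a density $f_i$ such that
$$\int|f_i(y+z)-f_i(y)|\,dy\le\omega(|z|)\qquad\text{for all }z .$$
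All shifts of a fixed density, and all mixtures of such shifts, are $\omega$-regular for a single $\omega$. This covers the model $Y_i=\mu_i+\xi_i$ with $\xi_i\sim g$, with no condition on the size or direction of the nonzero $\mu_i$.

Let $\mathcal P(g,k)$ be the set of all $P$ with null density $g$ and exactly $k$ alternatives.

**Theorem 2.3 (main result).** *Fix any log-concave density $g$ on $\mathbb R^d$, levels $0<\alpha'<\alpha<1$ and $\varepsilon>0$. Assume that $(\log n)^{d+1}\ll k\ll n$ and $k\le K<n/2$.*

*(i) Arbitrary alternatives. For every $\rho>0$,*
$$\sup_{P\in\mathcal P(g,k)}\mathbb P\big(\mathrm{TDP}(\mathrm{EX}_\alpha)<\Pi_\rho(P,\alpha')-\varepsilon\big)\to0 .$$

*(ii) Regular alternatives. For every $\omega$,*
$$\sup_{P\in\mathcal P(g,k),\ \omega\text{-regular}}\mathbb P\big(\mathrm{TDP}(\mathrm{EX}_\alpha)<\Pi(P,\alpha')-\varepsilon\big)\to0 .$$

The procedure does not use $g$, $k$, $\rho$ or $\omega$, and $K$ may keep its default value. By a diagonal argument one may let $\alpha'\to\alpha$, $\varepsilon\to0$ and $\rho\to0$ slowly. Conditioning on the labels gives the same statement in the two-group model, say with the default $K$. There, by Proposition 2.1(ii), no procedure that controls the FDP does better, apart from an arbitrarily small change of level.

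Here is the reason why the theorem holds. Bound (2.3) continues the null density exponentially along rays from the bulk. Where the true tail is asymptotically exponential, the continuation has the right rate. Where the tail is lighter, the continuation can overestimate the null by an unbounded factor. But there it is also very steep, so the error amounts to a vanishing spatial shift. In dimension $d\ge2$ both behaviours can occur at the same point, in different directions. Lemma B.1 treats them together, using the convergence of the rescaled level sets of $g$.

### 2.5 Consequences and extensions

**The sharp minimax constant.** Let $Y_i=\mu_i+\xi_i$ with standard Gaussian noise. Suppose that exactly $k$ means are nonzero, all with $|\mu_i|\ge\sqrt{2\log(n/k)}+b$ for a fixed $b\in\mathbb R$. Abraham, Castillo and Roquain (2024, Theorem 1) show that, when the noise law is known, the minimax value of $\mathrm{FDR}+\mathbb E(1-\mathrm{TDP})$ is $\bar\Phi(b)+o(1)$.

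**Corollary 2.4.** *If $(\log n)^2\ll k\ll n$, the maximal risk of $\mathrm{EX}_\alpha$ over this class is at most $\bar\Phi(b)+\alpha+o(1)$, for every $\alpha\in(0,1)$.*

Indeed, $D=\{|y|\ge\sqrt{2\log(n/k)}\}$ satisfies $M_0(D)=o(k)$ and $M_1(D)\ge k\Phi(b)$, so Theorem 2.3(ii) applies. The sharp constant is thus approached without knowing the centre, the scale or the shape of the noise.

**Hidden factors.** Let $Y_i=\mu_i+\langle\lambda_i,W\rangle+\xi_i$, where the pairs $(\lambda_i,\xi_i)$ are i.i.d. with a log-concave density and are independent of $W$. The unobserved factor $W$ may have any law and any fixed dimension. Given $W$, the null is log-concave and the alternatives are shifts of it. Both theorems apply conditionally on $W$. Hence $\mathrm{EX}_\alpha$ controls the FDR and mimics the oracle for the conditional null.

**Local dependence.** Suppose that the indices can be split into $\Delta$ groups, each made of independent variables. Blocks of size $\Delta$ with arbitrary dependence inside each block are an example. Multiply $\ell$ by $\sqrt\Delta$. Then Theorem 2.2 holds as stated, and Theorem 2.3 holds for $\Delta(\log n)^{d+1}\ll k\ll n$; see Remark A.2.

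## 3 Lower bounds

The next result shows that four features of Theorem 2.3 cannot be removed.

**Theorem 3.1.** *Let $d=1$ and $K=\lceil n/2\rceil-1$, and let $R$ be valid at level $\alpha$. In each of the following two-group models,*
$$\mathbb P(R=\emptyset)\ge1-2\alpha-o(1),$$
*although $\liminf_n\Pi(P,\alpha')>0$ for every $\alpha'\in(0,1)$.*

*(i) Sparsity is needed: $g=\phi$, $f_1=\phi(\cdot-2)$, and $\pi\in(0,1/2)$ is fixed.*

*(ii) The class of nulls cannot be enlarged: $g=\phi$, $\pi\to0$, and $f_1=\phi(\cdot-\mu)$ with $\mu=\sqrt{2\log(1/\pi)}-b$, $b>0$. Here $R$ is also required to be valid for all null densities $h$ such that $h^{-\nu}$ is convex, for some fixed $\nu>0$.*

*(iii) Arbitrary alternatives need $\rho>0$: $g$ is uniform on $[0,1]$, $\pi\to0$, and $f_1$ is uniform on $[1,1/(1-\pi)]$.*

*(iv) The convergence is not uniform in $g$: $\pi\to0$, and $g$ and $f_1$ are the standard exponential density conditioned on $[0,\log(1/\pi)]$ and on its complement.*

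The class in (ii) is that of $s$-concave densities with $s=-\nu$. It decreases to the log-concave class as $\nu\to0$. In that example the oracle has power at least $\bar\Phi(b)$, and $\mathrm{EX}_\alpha$ matches it for $(\log n)^2\ll k\ll n$. Allowing the null to have polynomial tails, of however high a degree, destroys this power even when the true null is Gaussian.

## 4 Weak signals

Theorem 2.3 says nothing when the oracle finds only a vanishing fraction of the signals. We study this case in the rare and weak model of Donoho and Jin (2004):
$$g=\phi,\qquad\pi=n^{-\beta},\qquad f_1=\phi\big(\cdot-\sqrt{2r\log n}\big),\qquad0<r\le\beta<1 .$$
For $r>\beta$, Theorem 2.3 already gives $\mathrm{TDP}\to1$.

Let $K=n^{1-\gamma+o(1)}<n/2$ with $0\le\gamma<\beta$. The default $K$ corresponds to $\gamma=0$. Put
$$\tau=\frac{\beta+r}{2\sqrt r},\qquad r^*(\beta,\gamma)=\frac{\big(\sqrt{\gamma+3\beta}-\sqrt\gamma\big)^2}{9}.$$
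The two components of the mixture cross near $\tau\sqrt{2\log n}$. The condition $\tau<1$ is equivalent to $r>(1-\sqrt{1-\beta})^2$, which is the classical boundary for BH with a known null.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$.*

*(i) If $r<r^*(\beta,\gamma)$, every valid procedure satisfies $\mathbb P(R=\emptyset)\ge1-2\alpha-o(1)$.*

*(ii) If $r>r^*(\beta,\gamma)$ and $\tau<1$, then $\mathrm{EX}_\alpha$ makes at least $n^{1-\tau^2-\varepsilon}$ true discoveries with probability tending to one.*

*(iii) If $\tau<1$, the conclusion of (ii) holds for the oracle BH procedure. Moreover, every procedure satisfies*
$$\mathbb P\big(\mathrm{FDP}\le\alpha,\ |R\cap\mathcal H_1|>n^{1-\tau^2+\varepsilon}\big)\to0.$$

For the default $K$ we have $r^*=\beta/3$. The two conditions in (ii) then combine into
$$r>\begin{cases}\beta/3,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta\ge3/4.\end{cases}$$
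Above this curve the procedure attains the exponent of the oracle. For $\beta<3/4$ there is a region below the curve where the oracle makes polynomially many discoveries, while a valid procedure makes none with probability at least $1-2\alpha-o(1)$. Better knowledge of the sparsity shrinks this region but does not remove it, since $r^*\to\beta/9$ as $\gamma\to\beta$.

The line $r=\beta/3$ also appears in the analysis of higher criticism, where it marks a change in the best threshold. Here it is the point below which the signals can pass for the tail of a log-concave null.

## 5 Discussion

For sparse problems, an empirical null need not be parametric. Log-concavity gives finite-sample error control and first-order optimal power, in any fixed dimension.

Several questions remain. The power theorem is asymptotic in $\log(n/k)$, and by Theorem 3.1(iv) it has no rate that is uniform in $g$. We have not optimized $\ell$, and the procedure will be conservative at moderate sample sizes. We do not know how far the condition $k\gg(\log n)^{d+1}$ can be weakened.

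We have also not studied computation. Validity is preserved if the boxes and the values of $u$ are restricted to finite sets. For a given partition into boxes, the selection step is a knapsack problem with integer data bounded by $n$. Growing dimension would need different ideas.

## References

- Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.
- Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11.
- Arias-Castro, E. and Jiang, H. (2021). Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.
- Barber, R. F. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
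- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.
- Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48.
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.
- Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Dümbgen, L., Kolesnyk, P. and Wilke, R. (2017). Bi-log-concave distribution functions. *J. Statist. Plann. Inference* 184.
- Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99.
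- Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.
- Kim, K., Kim, J. and Park, J. (2026). Empirical null estimation via adaptive shifting and tail reconstruction for large-scale multiple testing. arXiv:2611.30122.
- Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
- Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.
- Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
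- Prékopa, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* 32.
- Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50. arXiv:1912.03109.
- Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.
- Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. arXiv:2011.03668.

## Appendix A: Proof of Theorem 2.2

**Lemma A.1.** *(a) If $X$ is a sum of independent Bernoulli variables and $\mathbb EX=\mu$, then*
$$\mathbb P\big(|\sqrt X-\sqrt\mu|\ge x\big)\le2e^{-x^2}.$$

*(b) The event*
$$\Omega=\Big\{\big|\sqrt{N_0(B)}-\sqrt{M_0(B)}\big|\le\ell\ \text{ for all boxes }B\Big\}$$
*has probability at least $1-\alpha/n$.*

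*Proof.* We have $\mathbb Ee^{\lambda X}\le\exp(\mu(e^\lambda-1))$ for all real $\lambda$. So each tail of $X$ at $y$ is at most $\exp(-[y\log(y/\mu)-y+\mu])$. The bracket is at least $(\sqrt y-\sqrt\mu)^2$, which gives (a).

For (b), cut each coordinate axis into $n_0$ intervals of marginal $G$-probability $1/n_0$. There are at most $n^{2d}$ boxes with endpoints on this grid. Take $x=\ell-\sqrt{2d}$. By (a), all grid boxes satisfy $|\sqrt{N_0}-\sqrt{M_0}|\le x$, except with probability $2n^{2d}e^{-x^2}=\alpha/n$.

Any box $B$ satisfies $B_-\subset B\subset B_+$, where $B_+$ is a grid box, $B_-$ is a grid box or is empty, and $M_0(B_+\setminus B_-)\le2d$. Monotonicity and the inequality $\sqrt{y+2d}\le\sqrt y+\sqrt{2d}$ complete the proof. ∎

Work on $\Omega$. Let $B,J$ be boxes and $u\in(0,1)$. The set $B'=(1-u)B+uJ$ is a box, so $M_0(B')\le N(B')^\uparrow$. Since $N_0(J)\ge N(J)-K$, we also have $M_0(J)\ge(N(J)-K)^\downarrow$. Prékopa's inequality gives $M_0(B)\le\widehat M(B)$. Therefore $N_0(B)\le\widehat M(B)^\uparrow$, and hence $N_0(B)\le\widehat V(B)$.

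On $\Omega$, every admissible family thus has FDP at most $\alpha(1-1/n)$. It follows that $\mathrm{FDR}\le\alpha(1-1/n)+\alpha/n=\alpha$. ∎

We record a consequence of the maximization in the definition of $\mathrm{EX}_\alpha$. On $\Omega$,
$$|\mathrm{EX}_\alpha\cap\mathcal H_1|\ge N(\mathcal F)-\widehat V(\mathcal F)\qquad\text{for every admissible }\mathcal F.\tag{A.1}$$

**Remark A.2.** Suppose that $X$ is a sum of Bernoulli variables which split into $\Delta$ groups of independent ones. Hölder's inequality gives $\mathbb Ee^{\lambda X}\le\exp((\mu/\Delta)(e^{\Delta\lambda}-1))$, as in Janson (2004). So (a) holds with $2e^{-x^2/\Delta}$ on the right. The proofs of Theorems 2.2 and 2.3 use independence only through (a).

## Appendix B: Proof of Theorem 2.3

Take the upper semicontinuous version of $g$. By translation invariance, we may assume that it is maximal at $0$. Then $\psi=\log(g(0)/g)$ is convex, lower semicontinuous and $[0,\infty]$-valued, with $\psi(0)=0$. There are constants $a>0$ and $b$ such that $\psi(x)\ge a|x|-b$ for all $x$ (Cule and Samworth, 2010, Lemma 1).

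**Lemma B.1.** *There are a nonempty compact set $\Gamma$ and a function $\zeta$, with $\zeta(t)\to0$ as $t\to\infty$, such that:*

*(a) $G(E+cz)\ge e^{-c}G(E)$ for all $z\in\Gamma$, all $c\ge0$ and all Borel sets $E$;*

*(b) if $\psi(x)\le t$, then some $z\in\Gamma$ satisfies $|z-x/t|\le\zeta(t)$.*

*Proof.* For $t>0$, the sets $\Gamma_t=\{z:\psi(tz)\le t\}$ are compact and contain $0$. They decrease with $t$, because $\psi(tz)/t$ is nondecreasing. Let $\Gamma=\bigcap_t\Gamma_t$. By compactness, $\zeta(t)=\sup_{z\in\Gamma_t}\mathrm{dist}(z,\Gamma)\to0$. This is (b).

Let $z\in\Gamma$ and $T>c$. Convexity gives
$$\psi\big((1-c/T)x+(c/T)\,Tz\big)\le\psi(x)+c .$$
Let $T\to\infty$. Lower semicontinuity yields $\psi(x+cz)\le\psi(x)+c$ for all $x$. Integrating over $E$ gives (a). ∎

### B.1 Proof of part (i)

Since $\Pi_\rho$ is nonincreasing in $\rho$, we may assume that $\rho\le1$. We may also assume that $\Pi_\rho(P,\alpha')>\varepsilon$. Choose a Borel set $D$ such that
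$$M_1(D)=pk,\qquad M_0(D^\rho)\le\kappa'pk,\qquad p\ge\Pi_\rho(P,\alpha')-\varepsilon/2\ge\varepsilon/2 .$$
Fix $s>0$ so large that $\chi=(2^d+2d)e^{-s}$ satisfies
$$\chi<\varepsilon/4,\qquad2\chi(1+\kappa)<(\kappa-\kappa')\varepsilon/2 .\tag{B.1}$$
Fix $J=[-A,A)^d$ with $G(J)\ge0.9$. Put
$$\Lambda=\log(n/k),\qquad u=s/\Lambda,\qquad v=\frac u{1-u},\qquad t=\Lambda+\sqrt\Lambda,\qquad w=\rho/2 .$$
Then $\Lambda\to\infty$, $v\to0$, $v\Lambda\to s$ and $vt\to s$. For a box $B$, write $B'=(1-u)B+uJ$.

All statements below hold for $n$ large. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $P$, in $D$ and in the boxes considered.

**Step 1: the null mass of a contracted cube.** Let $\eta=v(A+1)+vt\,\zeta(t)$, which tends to zero. We claim that every cube $C$ of side $w$ satisfies
$$M_0(C')\le e^{vt}M_0(C^\eta)+g(0)\,k\,e^{-\sqrt\Lambda}.\tag{B.2}$$
The cube $C'$ has side at most $1$. If $\psi>t$ on $C'$, then $M_0(C')\le ng(0)e^{-t}$, which is the last term of (B.2).

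Otherwise pick $x\in C'$ with $\psi(x)\le t$, and take $z$ from Lemma B.1(b). For $y\in C'$, write
$$y+vtz=(1+v)y+v(x-y)+vt\,(z-x/t).$$
Here $(1+v)y=y/(1-u)\in C+vJ$. Thus $C'+vtz\subset C^\eta$, and Lemma B.1(a) gives $M_0(C')\le e^{vt}M_0(C^\eta)$. This proves (B.2).

**Step 2: a deterministic family of boxes.** For $\xi\in[0,w)^d$, consider the grid of cubes of side $w$ with a vertex at $\xi$. Let $Z_\xi$ be the set of points within distance $\eta$ of a grid hyperplane. If $\xi$ is uniform, a given point belongs to $Z_\xi$ with probability at most $2d\eta/w$. We can therefore fix $\xi$ such that
$$M_0(D^\rho\cap Z_\xi)\le2d\eta\kappa'k/w=o(k).$$

Let $L=w\lceil4\Lambda/(aw)\rceil$ and $Q_L=\xi+[-L,L)^d$. Let $\mathcal C$ be the set of grid cubes inside $Q_L$ that meet $D$, and let $S$ be their union. Split the complement of $Q_L$ into $2d$ disjoint boxes, each lying beyond one face of $Q_L$, and call this collection $\mathcal O$. The family $\mathcal F=\mathcal C\cup\mathcal O$ covers $D$ and has $O(\Lambda^d)$ members.

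For $C\in\mathcal C$ we have $C^\eta\subset D^\rho$. Each point lies in at most $2^d$ of the sets $C^\eta$. A point outside $Z_\xi$ lies in $C^\eta$ only if it lies in $C$. Hence
$$\sum_{C\in\mathcal C}M_0(C^\eta)\le M_0(S)+o(k),\qquad M_0(S)\le\kappa'pk .\tag{B.3}$$

The cubes $C'$ are cells of a grid of side $(1-u)w$, enlarged by $uA=o(1)$. So each point lies in at most $2^d$ of them, and
$$\sum_{B\in\mathcal F}M_1(B')\le(2^d+2d)k .\tag{B.4}$$

For $B\in\mathcal O$ we have $B'\subset\{|y|\ge L/2\}$. Therefore
$$M_0(B')=O\big(nL^{d-1}e^{-aL/2}\big)=O\big(k\Lambda^{d-1}e^{-\Lambda}\big)=o(k).\tag{B.5}$$

Now combine (B.2)–(B.5), and use $vt\to s$ and $\Lambda^de^{-\sqrt\Lambda}\to0$. This gives
$$e^{-s}\sum_{B\in\mathcal F}M(B')\le M_0(S)+\chi k+o(k).\tag{B.6}$$
In particular, $M(B')=O(k)$ for every $B\in\mathcal F$.

**Step 3: bounding $\widehat V(\mathcal F)$.** Let $\Omega'$ be the event on which $\Omega$ holds and, in addition, $|\sqrt N-\sqrt M|\le\ell$ on each $B'$, $B\in\mathcal F$, and on the union of $\mathcal F$. By Lemma A.1,
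$$\mathbb P(\Omega')\ge1-\alpha/n-O(\Lambda^dn^{-2d-1})\to1.$$
We work on $\Omega'$ from now on.

Since $k\gg(\log n)^{d+1}$, there is a sequence $\theta\to0$ such that $\ell^2/\theta=o(k/\Lambda^d)$. For all $x\ge0$,
$$(\sqrt x+2\ell)^2\le(1+\theta)x+8\ell^2/\theta=(1+o(1))x+o(k/\Lambda^d).\tag{B.7}$$
Fix $B\in\mathcal F$ and let $X=N(B')^\uparrow$. By (B.7),
$$X\le(1+o(1))M(B')+o(k/\Lambda^d)=O(k).$$
Moreover $N(J)-K\ge0.4n-o(n)$, so $(N(J)-K)^\downarrow\ge n/4$. Definition (2.3) then yields
$$\widehat M(B)\le X\,(4X/n)^v\le X\,e^{v(O(1)-\Lambda)}=(e^{-s}+o(1))X .$$
Apply (B.7) once more, sum over $\mathcal F$, and use (B.6). We obtain
$$\widehat V(\mathcal F)\le M_0(S)+\chi k+o(k).\tag{B.8}$$

**Step 4: conclusion.** The union of $\mathcal F$ contains $S$ and $D$. Its $M$-measure is thus at least $M_0(S)+pk$, a quantity of order $k$. Hence
$$N(\mathcal F)\ge M_0(S)+pk-o(k).$$
Together with (B.3) and (B.8), this gives
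$$N(\mathcal F)-\widehat V(\mathcal F)\ge(p-2\chi)k,\qquad\widehat V(\mathcal F)\le(\kappa'p+2\chi)k .$$

Admissibility means $\widehat V(\mathcal F)\le\kappa_n\,(N(\mathcal F)-\widehat V(\mathcal F))$, where $\kappa_n\to\kappa$ denotes the odds of $\alpha(1-1/n)$. It holds by (B.1), since $p\ge\varepsilon/2$. By (A.1),
$$\mathrm{TDP}(\mathrm{EX}_\alpha)\ge p-2\chi\ge\Pi_\rho(P,\alpha')-\varepsilon.\qquad∎$$

### B.2 Proof of part (ii)

Choose $\alpha''\in(\alpha',\alpha)$. The result follows from part (i) and the next deterministic lemma, both applied with $\varepsilon/2$.

**Lemma B.2.** *There is $\rho>0$, depending only on $(d,\omega,\alpha',\alpha'',\varepsilon)$, such that*
$$\Pi_\rho(P,\alpha'')\ge\Pi(P,\alpha')-\varepsilon$$
*whenever the null is log-concave and the alternatives are $\omega$-regular.*

*Proof.* Let $m_0,m_1$ be the densities of $M_0,M_1$. Let $\delta$ satisfy $\int\delta m_1=pk$ and $\int\delta m_0\le\kappa'pk$. It suffices to show that $\Pi_\rho(P,\alpha'')\ge p-\varepsilon$, so we may assume that $p\ge\varepsilon$. The numbers $w,T>0$ and the integer $q$ are chosen at the end.

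**Step 1: discretization.** Partition $\mathbb R^d$ into cubes $Q$ of side $w$. Let $\bar m_1$ equal the average of $m_1$ on each $Q$. Then
$$\|m_1-\bar m_1\|_1\le w^{-d}\int_{|z|\le w}\|m_1(\cdot+z)-m_1\|_1\,dz\le2^d\omega(w)k .\tag{B.9}$$
Split each $Q$ into $q^d$ cells $C$ of side $\sigma=w/q$. Let $\delta_C$ be the average of $\delta$ on $C$, and set
$$a_C=\int_C\bar m_1=\frac{M_1(Q)}{q^d},\qquad U_C=\sigma^d\sup_Cm_0,\qquad L_C=\sigma^d\inf_Cm_0 .$$

**Step 2: few cells straddle a level set.** We claim that, for any convex set $E$, at most $4dq^{d-1}$ cells of $Q$ meet both $E$ and its complement.

Such a cell is contained in $E^\sigma\setminus E_\sigma$, where $E_\sigma=\{x:x+[-\sigma,\sigma]^d\subset E\}$. The sets $E^\sigma$ and $E_\sigma$ are obtained from $E$ by $d$ successive dilations or erosions by coordinate segments of length $2\sigma$. Each operation preserves convexity, and it changes every line section in its direction by a length of at most $2\sigma$. So each changes the volume inside $Q$ by at most $2\sigma w^{d-1}$. The total volume is at most $4d\sigma w^{d-1}$, which proves the claim.

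Now write
$$U_C\wedge Ta_C-L_C\wedge Ta_C=\int_0^{Ta_C}\mathbf 1\{L_C<\lambda<U_C\}\,d\lambda .$$
Apply the claim to the convex sets $E=\{\sigma^dm_0>\lambda\}$. Since $a_C$ is constant within $Q$, summing over $C\subset Q$ and then over $Q$ gives
$$\sum_C\big(U_C\wedge Ta_C-L_C\wedge Ta_C\big)\le4dTk/q .$$
As $\delta_CL_C\le\int_C\delta m_0$, we deduce
$$\sum_C\delta_C\,(U_C\wedge Ta_C)\le\kappa'pk+4dTk/q .\tag{B.10}$$

**Step 3: the region.** Call $C$ *light* if $U_C\le Ta_C$. By (B.10), the other cells contribute at most $\kappa'k/T+4dk/q$ to the sum $\sum_C\delta_Ca_C=\int\delta\bar m_1$.

In each light cell, take the concentric cube of volume $\delta_C\sigma^d$ and shorten its side by $2\rho$. Discard it if its side is at most $2\rho$. What remains has volume at least $(\delta_C-2d\rho/\sigma)\sigma^d$. Let $D$ be the union of these smaller cubes. By (B.9) and (B.10),
$$M_0(D^\rho)\le\sum_{C\text{ light}}\delta_CU_C\le\Big(\kappa'p+\frac{4dT}q\Big)k,$$
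$$M_1(D)\ge\Big(p-2^{d+1}\omega(w)-\frac{\kappa'}T-\frac{4d}q-\frac{2d\rho}\sigma\Big)k .$$

Take $\xi\in(0,\varepsilon)$ with $\xi(1+\kappa'')\le(\kappa''-\kappa')\varepsilon$. Choose $w$, $T$, $q$ and $\rho$, in this order, so that $M_0(D^\rho)\le(\kappa'p+\xi)k$ and $M_1(D)\ge(p-\xi)k$. Then $M_0(D^\rho)\le\kappa''M_1(D)$, and hence $\Pi_\rho(P,\alpha'')\ge p-\varepsilon$. ∎

## Appendix C: Proofs of Theorems 3.1 and 4.1

### C.1 Explaining a mixture in several ways

Let $R$ be valid at level $\alpha$ for some class of null densities, and let $K\to\infty$. Call $h$ a *null component* of a density $f$ if $0\le h\le f$, the density $h/\int h$ is in the class, and $n(1-\int h)\le K/2$.

**Lemma C.1.** *Let the $Y_i$ be i.i.d. with density $f=f_n$. Let $h_1,h_2$ be null components of $f$ such that $h_1+h_2\ge(1-o(1))f$ uniformly. Then $\mathbb P(R\ne\emptyset)\le2\alpha+o(1)$.*

*Proof.* Fix $j\in\{1,2\}$. Given $Y$, label each $i$ as null independently with probability $h_j(Y_i)/f(Y_i)$. Given the labels, the data are independent, and those labelled null have density $h_j/\int h_j$. With probability $1-o(1)$, at most $K$ labels are non-null. Validity therefore gives
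$$\mathbb E\Big[\frac1{|R|\vee1}\sum_{i\in R}\frac{h_j(Y_i)}{f(Y_i)}\Big]\le\alpha+o(1).$$
Add the two inequalities. ∎

We use the following *bridge* twice. Let $f=h_1+\pi\phi(\cdot-\mu)$, where $h_1=(1-\pi)\phi$ and $\mu>0$. Let $y_0<y_1$ satisfy
$$\pi\phi(y_1-\mu)=o(h_1(y_1)).\tag{C.1}$$
Let $\Psi(x)$ be either $-\log x$ or $x^{-\nu}$. Define a continuous function $h_2$ as follows:

- $h_2=h_1$ on $(-\infty,y_0]$;
- $\Psi(h_2)$ is affine on $[y_0,y_1]$;
- $h_2=\pi\phi(\cdot-\mu)$ on $[y_1,\infty)$.

The function $\Psi(h_1)$ is convex, and it is at most $\Psi(h_2)$ at $y_0$ and at $y_1$. Since $\Psi$ is decreasing, $h_2\le h_1$ on $[y_0,y_1]$. Hence $h_2\le f$ everywhere.

On $[y_1,\infty)$ we have $h_1+h_2=f$. On $(-\infty,y_1)$ we have $h_1\ge(1-o(1))f$, by (C.1) and the monotone likelihood ratio. Also,
$$1-\int h_2\le\pi+\bar\Phi(y_0).$$

To apply Lemma C.1, it thus remains to check two things. First, $n(\pi+\bar\Phi(y_0))\le K/2$. Second, the slope of $\Psi(h_2)$ does not decrease at $y_0$ or at $y_1$, so that $\Psi(h_2)$ is convex.

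### C.2 Proof of Theorem 3.1

In (i), (iii) and (iv) the mixture density $f$ is itself log-concave, so Lemma C.1 applies with $h_1=h_2=f$. In (iii) $f$ is uniform, and in (iv) it is exponential. In (i), let $q(y)=\pi\phi(y-2)/f(y)$. Then $(\log f)''=-1+4q(1-q)\le0$.

The oracle has power one in (iii) and (iv). In (i) the likelihood ratio tends to infinity, so a fixed half-line is feasible in (2.1).

For (ii), put $t=\sqrt{2\log(1/\pi)}$. The half-line $[t,\infty)$ has null probability $o(\pi)$ and power $\bar\Phi(b)$, which settles the claim about the oracle.

Use the bridge with $\Psi(x)=x^{-\nu}$, $y_0=1$ and $y_1=t-b/2$. The ratio in (C.1) equals $e^{-bt/2}/(1-\pi)$, which tends to zero. The mass condition holds because $\bar\Phi(1)<1/4$.

Let $W=h_2^{-\nu}$, so that $W(y_1)\asymp e^{\nu t^2/2}$. The middle slope of $W$ is $(1+o(1))W(y_1)/t$, which tends to infinity. It exceeds the left slope at $y_0$, which is bounded. It is smaller than the right slope at $y_1$, which equals $\nu bW(y_1)/2$. Hence $W$ is convex, and Lemma C.1 applies. ∎

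### C.3 Proof of Theorem 4.1

Put $m=\sqrt r$ and $L=\sqrt{2\log n}$. We have
$$\tau^2=\beta+(\tau-m)^2,\qquad\tau\ge\sqrt\beta\ge m,\qquad\tau>\sqrt\gamma.$$
At $y=xL$, the ratio of the signal component to the null component is
$$(1+o(1))\,n^{2m(x-\tau)}.\tag{C.2}$$
Moreover,
$$r>r^*\iff3m^2+2m\sqrt\gamma>\beta\iff\tau+\sqrt\gamma>2(\tau-m),\tag{C.3}$$
and the same holds with all three inequalities reversed.

**Proof of (i).** Use the bridge with $\Psi=-\log$, $y_0=x_0L$ and $y_1=x_1L$, where $\sqrt\gamma<x_0<x_1<\tau$. Condition (C.1) follows from (C.2). The mass condition holds because $n^{1-\beta}+n^{1-x_0^2}=o(K)$.

Divide the slopes of $-\log h_2$ by $L/2$. To the left of $y_0$, in the middle, and to the right of $y_1$, they become
$$2x_0,\qquad\frac{\beta+(x_1-m)^2-x_0^2}{x_1-x_0}+o(1),\qquad2(x_1-m).$$
As $x_0\to\sqrt\gamma$ and $x_1\to\tau$, these values tend to $2\sqrt\gamma$, $\tau+\sqrt\gamma$ and $2(\tau-m)$. When $r<r^*$, the three limits are strictly increasing, by (C.3). So $h_2$ is log-concave for suitable $x_0,x_1$ and large $n$. Apply Lemma C.1.

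**Proof of (ii).** All statements hold with probability tending to one. There are at most $K$ alternatives, so (A.1) applies conditionally on the labels.

Let $x>\tau$ satisfy $\beta+(x-m)^2<1$, and let $B=[xL,\infty)$. Gaussian tail bounds and Lemma A.1(a) give
$$N([\tau L,\infty))^\uparrow=n^{1-\tau^2+o(1)},\qquad N(B)\ge N_1(B)=n^{1-\tau^2-(x-\tau)(x+\tau-2m)+o(1)}.\tag{C.4}$$

Let $J=[x_0L,\infty)$, where $x_0<0$ if $\gamma=0$, and $0<x_0<\sqrt\gamma$ otherwise. In both cases,
$$(N(J)-K)^\downarrow\ge n^{1-(x_0)_+^2+o(1)}.$$
Choose $u$ such that $(1-u)x+ux_0=\tau$. Then $u/(1-u)=(x-\tau)/(\tau-x_0)$, and (2.3) gives
$$\widehat M(B)\le n^{1-\tau^2-(x-\tau)\lambda+o(1)},\qquad\lambda=\frac{\tau^2-(x_0)_+^2}{\tau-x_0}.$$

As $x_0\uparrow\sqrt\gamma$, we have $\lambda\to\tau+\sqrt\gamma$. By (C.3), we can fix $x_0$ such that $\lambda>x+\tau-2m$ for all $x$ close enough to $\tau$. For such $x$,
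$$\widehat V(B)\le2\widehat M(B)+2\ell^2=o(N(B)),$$
so the family $\{B\}$ is admissible. Now (A.1) and (C.4) give the result, on taking $x$ close to $\tau$.

**Proof of (iii).** For $x$ as above, (C.4) shows that $N_1(B)\gg n\bar\Phi(xL)=n^{1-x^2+o(1)}$. Hence the oracle BH procedure rejects every observation in $B$. This gives the first claim.

For the second claim, let $q(y)$ be the posterior probability that an observation at $y$ is non-null. Let $T=|R\cap\mathcal H_1|$, and fix $0<x<\tau$. By (C.2), $q\le n^{-c}$ on $(-\infty,xL)$ for some $c>0$. Markov's inequality given $Y$ shows that, with probability tending to one,
$$T\le(\log n)\sum_{i\in R}q(Y_i)\le(\log n)\,N([xL,\infty))+o(|R|)\le n^{1-x^2+o(1)}+o(|R|).$$
On the event $\mathrm{FDP}\le\alpha$ we have $|R|\le T/(1-\alpha)$, so $T\le n^{1-x^2+o(1)}$. Take $x$ close to $\tau$. ∎

## Appendix D: Proof of Proposition 2.1

**Part (i).** Let $D_t=\{p\le t\}$. The null $p$-values can be coupled so as to lie above independent uniform variables. Lemma A.1(b) for the uniform law then gives $N_0(D_t)\le(nt)^\uparrow$ for all $t$, with probability tending to one. Since $k\gg\log n$, we have $(nt)^\uparrow\le(1+o(1))nt+o(k)$.

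Next, apply Chebyshev's inequality at finitely many quantiles of $t\mapsto M_1(D_t)$ and at their left limits. By monotonicity,
$$\sup_t|N_1(D_t)-M_1(D_t)|=o_{\mathbb P}(k).$$

The BH threshold $\hat t$ satisfies $n\hat t\le\alpha'N(D_{\hat t})$. It follows that
$$M_0\big((D_{\hat t})^\rho\big)\le n\hat t\le\kappa'M_1(D_{\hat t})+o_{\mathbb P}(k).$$
So, with probability tending to one, either $M_1(D_{\hat t})\le\varepsilon k/2$ or $D_{\hat t}$ is feasible in (2.2) at level $\alpha''$. Since $\mathrm{TDP}=M_1(D_{\hat t})/k+o_{\mathbb P}(1)$, the claim follows.

**Part (ii).** Let $q=dM_1/dM$ and $p=\Pi(P,\alpha'')+\varepsilon/2$. We may assume that $p<1$. Choose $\lambda\in[0,1]$ and a rule $\delta$ such that $\delta=1$ on $\{q>\lambda\}$, $\delta=0$ on $\{q<\lambda\}$, and $\int\delta\,dM_1=pk$.

This rule is not feasible at level $\alpha''$, so $(1-\alpha'')\int\delta\,dM>pk$. Also $pk\ge\lambda\int\delta\,dM$. Hence $\lambda<1-\alpha''$, and
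$$\int(q-\lambda)_+\,dM=pk-\lambda\int\delta\,dM\le pk\Big(1-\frac\lambda{1-\alpha''}\Big).$$

Let $T=|R\cap\mathcal H_1|$. Given $Y$, the variable $T$ has mean $\sum_{i\in R}q(Y_i)$ and variance at most $\sum_iq(Y_i)=O_{\mathbb P}(k)$. The sum $\sum_i(q(Y_i)-\lambda)_+$ has variance at most $k$. Therefore
$$T\le\lambda|R|+pk\Big(1-\frac\lambda{1-\alpha''}\Big)+O_{\mathbb P}(\sqrt k).$$

On the event $\mathrm{FDP}\le\alpha'$ we have $|R|\le T/(1-\alpha')$. The factor $1-\lambda/(1-\alpha')$ is at least $1-\lambda/(1-\alpha'')$, and it is also at least $\alpha''-\alpha'$. Thus $T\le pk+O_{\mathbb P}(\sqrt k)$ on that event. Since $|\mathcal H_1|/k\to1$ in probability, the claim follows. ∎
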